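# Bandits for Hidden Taxonomies: A Model-free Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A taxonomy of ads speeds up the online matching of $u$ pages to $v$ ads. We show that a policy can obtain this speedup without being given the taxonomy. Pages arrive i.i.d., and our polynomial-time policy sees only page identities and clicks. Suppose that click rates are Lipschitz in some unknown metric on the ads with bounded doubling constant, and that every page has near-optimality dimension at most $d$. Then the regret after $T$ rounds is $\tilde O\big((u+v)^{1/(d+2)}T^{(d+1)/(d+2)}\big)$. For $v=O(u)$, this is the rate of the zooming algorithm with a known metric, up to logarithmic factors. More generally, suppose that at every scale $\Delta$ the ads split into hidden classes of diameter $\Delta/C$, where $C\ge160$, and that each page's $\Delta$-optimal ads meet at most $b$ classes. The same policy then has regret $\tilde O\big(b^{560/C}\sqrt{b(u+v)T}\big)$. This is minimax optimal up to logarithmic factors when $C\ge\ln b$, $2\le b\le\min(u,v)$ and $T\ge b(u+v)$.

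## 1 Introduction

Let $\mathcal S$ be a set of $u$ pages and $\mathcal A$ a set of $v$ ads. Pages arrive at random, each arrival is shown one ad, and a click occurs with a probability that depends on the pair. If these click-through rates (CTRs) are unrelated, learning them costs regret of order $\sqrt{uvT}$ over $T$ rounds.

Pandey, Agarwal, Chakrabarti and Josifovski [15] proposed to reduce this cost with taxonomies built by experts, in which relatives have similar CTRs. They treated two levels, assumed accurate classifiers, and left finite-time guarantees and deeper trees to future work. The theory of bandits in metric spaces later quantified what a taxonomy buys: only the near-optimal classes at each resolution need to be explored [6, 10]. That theory takes the tree or the metric as input.

We ask whether the input is needed. For a single page it is, since nothing is known about an ad until it has been tried. With many pages, one may hope to learn which ads are related while serving them. There are four obstacles.

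- *No page can be explored fully.* When $u=v$, the target regret lets a typical page test only a tiny fraction of the ads. Two ads will rarely be tested on the same page.
- *Small classes matter.* A class may consist of one ad and still be the best choice for many pages.
- *The taxonomy cannot be recovered.* Two classes may differ on too few pages for the difference to be found.
- *Errors compound with depth.* A class that is cut at a coarse level must be explored again in every piece. A page that has lost its best ad may look interested in everything and slow down the others.

We work under the following assumptions.

- Pages arrive i.i.d. from an arbitrary unknown distribution.
- A useful taxonomy of the ads exists, in the sense of Section 2.2. No similarity among pages is assumed.
- The policy knows $u$, $v$ and $T$. It has no features, tree or metric, and does not know how useful the taxonomy is.

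**1.1 Our contributions.** We give one polynomial-time policy whose regret bound holds simultaneously for every taxonomy that fits the CTRs (Theorem 3.1). For hidden metrics with bounded doubling constant and $v=O(u)$, it attains the known-metric rate up to logarithmic factors (Corollary 4.1). Theorem 4.2 gives lower bounds that match in the ranges stated there. The results cover matrices of full rank in which every page has a different best ad.

Section 2 sets up the problem and Section 3 defines the policy. Section 4 gives consequences and lower bounds. Sections 5 and 6 discuss earlier work and limitations. The main proof is in the Appendix.

## 2 Overview

**2.1 The bandit formulation.** In round $\tau$, a page $i_\tau$ is drawn independently from a distribution $\nu$ and revealed. The policy chooses an ad $a_\tau$ and observes an independent Bernoulli reward with mean $p_{i_\tau a_\tau}$. We view $p$ as a matrix with pages as rows, and call a pair $(i,a)$ a *cell*. The *gap* of a cell and the regret are
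$$g_{ia}=\max_{a'}p_{ia'}-p_{ia},\qquad \mathrm{Reg}_T=E\sum_{\tau=1}^T g_{i_\tau a_\tau}.$$
Put $L=\lceil c_0\ln(2uvT)\rceil$, where $c_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides a constant times a fixed power of $L$.

**2.2 Useful taxonomies.** We index the levels of a taxonomy by their resolution.

DEFINITION 2.1. *A $(b,C,\varepsilon_0)$-taxonomy for $p$ consists of a partition $\mathcal P_\Delta$ of the ads into classes, for each $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\varepsilon_0$, such that for every page $i$:*

*(H1) $|p_{ia}-p_{ia'}|\le\Delta/C$ whenever $a,a'$ lie in the same class of $\mathcal P_\Delta$;*

*(H2) at most $b$ classes of $\mathcal P_\Delta$ contain an ad with $g_{ia}\le\Delta$.*

These are the usual smoothness and near-optimality conditions [6, 10]. The total number of classes is unrestricted. Different pages may favor different, overlapping sets of classes, and the partitions need not be nested.

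If the taxonomy is known and $C$ is a large constant, each page can run phased elimination [4], testing one ad from each surviving class. Scale $\Delta$ then costs $\tilde O(b/\Delta)$ per page, and the total regret is
$$\tilde O\big(\sqrt{buT}+\varepsilon_0T\big).\tag{2.1}$$
This is our benchmark.

**2.3 High-level description of the method.** The policy grows its own tree from the top down. Each node is a *group* of ads with an *audience*, the pages that have not yet ruled the group out. To split a group, it measures a few *landmark* ads on the whole audience, measures every other ad on a few random pages, and assigns each ad to a nearby landmark. Three devices make this work at any depth.

First, an *audit* checks that few pages are misled by the assignment. The effort spent on a group doubles until the audit succeeds, so the number of classes in the group need not be known.

Second, the assignment uses randomly shifted distances. The tendency to cut a hidden class decays geometrically at coarser levels, so the fragmentation caused by all levels together stays controlled.

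Third, the busiest pages are *retired* before each doubling. This prevents misled pages from delaying the rest, although the policy cannot tell which pages they are.

## 3 Proposed Top-down Policy

We first describe the policy for a set of $U$ pages, with time divided into *sweeps*. In a sweep, each page can be shown one experimental ad. Each page also has a *default* ad, which is shown on all other occasions. Section 3.2 obtains sweeps from random arrivals.

The policy makes *passes* with targets $\varepsilon=1,\frac12,\frac14,\dots$, for as long as $\varepsilon\ge1/T$. Pass $\varepsilon$ has *levels* $\Delta=1,\frac12,\dots,\varepsilon$. At level $\Delta$, put
$$\delta=\varepsilon/\Delta,\qquad R=\Delta/40,\qquad \eta=R/L^2,\qquad n=\lceil L/\eta^2\rceil.$$
To *measure* a cell $(i,a)$ is to show $a$ on page $i$ a total of $n$ times and record the mean reward $Y_{ia}$. A cell measured again within the same level keeps its first value.

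**3.1 Estimation Step.** The procedure Split takes a group $G$, its audience $A$ and an integer $t$, which is a guess at the complexity of $G$. Put
$$k=\frac{\delta U|G|}{12Lvt},\qquad \pi=\min\{1,L^5/k\},\qquad s=\ln(20Lt).$$
The number $k$ need not be an integer. To *scan* an ad is to measure it on every page of $A$. To *sample* is to measure each cell of $A\times G$ independently with probability $\pi$.

> **PROCEDURE 1.** (Split$(G,A,t)$)
>
> **Distances.** Sample once. For an ad $a$ and a scanned ad $z$, let $\hat N_{az}(r)$ count the pages $i$ such that $(i,a)$ is in this sample and $|Y_{ia}-Y_{iz}|>r$. Define
> $$\hat D(a,z)=\int_0^{3R}\min\Big\{1,\frac{\hat N_{az}(r)}{\pi k}\Big\}\,dr.$$
>
> **Landmarks.** An ad $a\in G$ is *covered* if $\hat D(a,z)\le R$ for some landmark $z$. Start with no landmarks. For up to $L$ rounds, draw $2t$ uncovered ads independently and uniformly, scan them, and make them landmarks. Reject if an ad remains uncovered.
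>
> **Trials.** Run $L$ independent trials, each with two parts.
>
> *Assignment.* Give each landmark an independent exponential shift $\theta_z$ of mean $R/s$. Assign $a$ to the landmark $z(a)$ that minimizes $\hat D(a,z)-\theta_z$. The trial fails if some shift exceeds $R$. Call a cell of $A\times G$ an *error* if $|Y_{ia}-Y_{i,z(a)}|>4R$.
>
> *Audit.* Start with all rows unmarked and repeat the following up to $L$ times.
> 1. Sample afresh, and find the errors in this sample that lie in unmarked rows.
> 2. Choose a uniformly random set of $2t$ of them, or all of them if there are at most $2t$.
> 3. Scan the ad $a$ of each chosen error, and mark every row $i$ with $|Y_{ia}-Y_{i,z(a)}|>3R$.
> 4. If step 1 found at most $2t$ errors, stop. The trial succeeds.
>
> The trial fails if it has not succeeded after $L$ repetitions.
>
> **Decision.** Reject if fewer than half of the trials succeed. Otherwise accept, and return the nonempty *parts* $\{a:z(a)=z\}$ of the first successful trial.

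The measurements of one call form at most $1+L+2L^2\le4L^2$ successive *batches*. The cells of a batch are all chosen before any of them is measured.

**3.2 Allocation Step.** The *groups of a page* are the current groups whose audience contains it.

> **POLICY 1.** (Top-down)
>
> **Initialization.** The first defaults are arbitrary. Each pass starts afresh with the single group $\mathcal A$, whose audience is all $U$ pages. Each level then has two stages.
>
> **First Stage.** Declare all groups open. For $t=1,2,4,\dots$, while an open group exists:
> 1. Retire the $\lfloor\delta U\rfloor$ remaining pages that have the most open groups, or all remaining pages if there are fewer. Each retired page *records* an arbitrary ad from its groups and leaves all audiences for the rest of the pass. Discard groups with empty audiences.
> 2. Call Split$(G,A,t)$ for all open groups in parallel, merging corresponding batches. Close the groups whose call accepts.
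>
> **Second Stage.** Replace each group by its parts. For each remaining page $i$, let $y_i$ be the largest $Y_{iz}$ over the landmarks $z$ of all parts of its groups. Page $i$ stays in the audience of such a part exactly when its landmark has $Y_{iz}\ge y_i-10R$.
>
> **Pacing.** Suppose that a merged batch has $Q$ cells, and that its fullest row has $w$ cells. First wait $\lceil nQ/(\delta U)\rceil$ sweeps, showing only defaults. Then measure the batch in $nw$ sweeps.
>
> **End of a pass.** Each remaining page records an arbitrary ad from its groups. The recorded ads become the defaults.

After the last pass, or if some call with $t\ge v$ rejects, only defaults are shown.

To handle random arrivals, divide time into epochs of lengths $1,2,4,\dots$. Let $N_i$ count the arrivals of page $i$ in the previous epoch, with $N_i=0$ at the start. Pages with $N_i<L$ are shown arbitrary ads. The others are put into buckets according to $\lfloor\log_2N_i\rfloor$, and each bucket runs a fresh copy of Policy 1 during the epoch. A sweep of a bucket ends as soon as all its pages have arrived. A page's first arrival in a sweep receives its experimental ad, if it has one.

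The resulting policy runs in time polynomial in $u$, $v$ and $T$.

THEOREM 3.1. *For every arrival distribution, every CTR matrix $p$, and every $(b,C,\varepsilon_0)$-taxonomy for $p$ with $C\ge160$, policy Top-down satisfies*
$$\mathrm{Reg}_T=\tilde O\Big(b^{560/C}\sqrt{b(u+v)T}+\varepsilon_0T\Big).$$
*The hidden constant and power of $L$ are absolute. The policy does not depend on $b$, $C$ or $\varepsilon_0$.*

*Proof.* See the Appendix.

When also $C\ge\ln b$, the factor $b^{560/C}$ is bounded. The result is then (2.1) with $u+v$ in place of $u$.

## 4 Consequences and Lower Bounds

**4.1 Hidden metrics.** A metric has *doubling constant* $\kappa$ if every ball is covered by $\kappa$ balls of half the radius. We allow distinct ads to be at distance zero.

COROLLARY 4.1. *Suppose that some metric $\rho$ on the ads has doubling constant $\kappa$, and that for every page $i$:*

- *$|p_{ia}-p_{ia'}|\le\rho(a,a')$ for all $a,a'$;*
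- *for every $r\in(0,1]$, the set $\{a:g_{ia}\le r\}$ is covered by at most $\beta r^{-d}$ balls of radius $r$.*

*Then Top-down, without knowing $\rho$, $\kappa$, $\beta$ or $d$, has*
$$\mathrm{Reg}_T=\tilde O\Big(\big(\beta(u+v)\big)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\Big).$$
*Here the hidden constant and power of $L$ depend only on $\kappa$.*

*Proof.* Take $C=L$ and $\varepsilon_0=(\beta(u+v)/T)^{1/(d+2)}$. The claim is trivial if $\varepsilon_0>1$. For each $\Delta$, choose a maximal set of centers with pairwise distances above $\Delta/(2C)$, and assign each ad to a nearest center. This gives (H1).

The centers of the classes that meet $\{a:g_{ia}\le\Delta\}$ lie in at most $\beta\Delta^{-d}$ balls of radius $2\Delta$. Each such ball is covered by $\kappa^{\lceil\log_2 8C\rceil}$ balls of radius $\Delta/(4C)$, and each of those holds at most one center. So (H2) holds with
$$b=\min\big\{v,\ \beta\varepsilon_0^{-d}\kappa^{\lceil\log_2 8L\rceil}\big\}.$$
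Since $b^{560/C}\le v^{560/L}=O(1)$, Theorem 3.1 gives the claim. ∎

If $\rho$ is known, running the zooming algorithm [10] on each page gives the same bound with $u$ in place of $u+v$.

**4.2 A deep taxonomy.** In the data of [15], pages and ads share one taxonomy and CTRs are highest on the diagonal blocks. Here is an idealization at all depths. Place one page and one ad at each leaf of a complete binary tree, in an unknown order. Let two distinct leaves be at distance $2^{-j}$ when their lowest common ancestor has depth $j$, and put $p_{ia}=1-\rho(i,a)$.

Every page has its own best ad. In the tree order, $p$ is a positive combination of the identity and block-diagonal all-ones matrices, so it has full rank. Bounds in terms of the rank or the number of distinct rows therefore give nothing beyond $u\sqrt T$. Corollary 4.1 applies with $\kappa=2$, $\beta=1$ and $d=0$, and gives $\tilde O(\sqrt{uT})$.

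**4.3 Lower bounds.** These follow from the classical construction of [3].

THEOREM 4.2. *(a) Let $2\le b\le\min(u,v)$ and $T\ge b(u+v)$. Every policy has regret $\Omega(\sqrt{b(u+v)T})$ on some instance that has a $(b,C,0)$-taxonomy for all $C$. A bound of $\Omega(\sqrt{buT})$ holds even if the taxonomy is given.*

*(b) Let $d\ge1$ be an integer, $T\ge2^{d+2}u$ and $v\ge(T/u)^{d/(d+2)}$. Every policy, even if given the metric, has regret $\Omega(u^{1/(d+2)}T^{(d+1)/(d+2)})$ on some instance satisfying the hypotheses of Corollary 4.1. Here $\kappa$, $\beta$ and the implied constant depend only on $d$.*

*Proof.* Consider $K\ge2$ Bernoulli arms, of which a uniformly random one has mean $\frac12+\gamma$ and the rest have mean $\frac12$. By [3, Theorem A.2], the expected regret of any strategy over $N$ rounds is at least
$$\gamma\Big(N-\frac NK-\frac N2\sqrt{-\tfrac NK\ln(1-4\gamma^2)}\Big).$$
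For $N\ge K$ and $\gamma=\frac18\sqrt{K/N}$, this is at least $\sqrt{KN}/32$.

Give independent instances of this kind to $m$ equally likely pages, with $N=\lfloor T/m\rfloor\ge K$. Each page arrives at least $N$ times with probability at least $\frac12$, and the other pages carry no information about its best arm. The total regret is therefore $\Omega(\sqrt{mKT})$.

For (a), first take $m=u$ and $K=b$, and let all further ads be copies of ad $b$. The $b$ classes of identical ads form a known taxonomy. Next take $m=b-1$ and $K=v$, and give all other pages constant rows and no traffic. The best ads of the $m$ pages as singletons, together with one class for the rest, form a taxonomy. The larger of the two bounds proves (a).

For (b), take $m=u$ and $j=\lfloor N^{1/(d+2)}\rfloor\ge2$. Place $K=j^d$ ads on a grid of spacing $1/j$ in $[0,1]^d$ with the maximum norm, and let any further ads be copies. Since $\gamma\le1/j$, the rows are Lipschitz. ∎

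## 5 Related Work

After [15], the zooming algorithm [10] and hierarchical optimistic optimization [6] gave regret bounds in terms of near-optimal sets, and Slivkins [17] extended zooming to contexts. All three are given the similarity structure. Slivkins [16] and Bull [7] dispense with numerical distances under further conditions, but still receive the trees. The recent work of Eldowa et al. [8] also starts from a given tree.

The closest work in aim is that of Wanigasekara and Yu [18], who estimate an unknown similarity among arms within a zooming algorithm. They assume that rewards are Lipschitz in an observed context, so samples from nearby contexts can be pooled. Our pages have no such geometry. We know of no earlier policy that attains the known-metric rate with no similarity information on either side.

Another line of work hides a flat structure. Lee et al. [11] obtain regret $\tilde O(\sqrt{r^3(u+v)T})$ for matrices with $r$ distinct rows, and Lu and Zhang [12] treat the optimal regret in that model. Jedra et al. [9] study low-rank matrices, with bounds that depend on incoherence and conditioning. Those parameters count global structure, whereas $b$ counts the classes relevant to one page at one scale. Section 4.2 shows how far apart they can be.

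Interactive collaborative filtering also learns similarity by probing [1]. In particular, Bresler, Shah and Voloch [5] partition an item space of bounded doubling dimension by comparing items on sampled users. Their ratings are binary, and an item is consumed at most once by each user.

Several of our tools are borrowed. Clustering with exponential shifts is due to Miller, Peng and Xu [14], and Lemma A.2 is a version of an estimate in [13]. The audit follows the idea of replacing equivalence queries by random samples [2]. Bucketing contexts by frequency appears in [11].

## 6 Discussion

When ads are not much more numerous than pages and the hidden metric has bounded doubling constant, the worst-case benefit of a taxonomy comes from its existence. In the range of Theorem 4.2(b), being told the metric saves at most logarithmic factors. When ads far outnumber pages, Theorem 4.2(a) shows that hiding a taxonomy has a real cost.

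The result has limits. We have not optimized the constants or the powers of $L$. They are large, and we make no claim about performance on real data. For constant $C$, a factor $b^{560/C}$ separates our upper and lower bounds, and we do not know whether it can be removed. Finally, the sweeps rely on random arrivals, and we have not treated pages that arrive in an arbitrary order.

## Appendix

Lemmas A.1–A.4 concern one call of Split, and Lemmas A.5–A.7 concern one pass. Fix a $(b,C,\varepsilon_0)$-taxonomy with $C\ge160$. It is also a taxonomy for any subset of the pages, and we may assume $b\le v$. Put
$$B=400Lb,\qquad \varphi=B^{160/C}\le B.$$
For large $c_0$ we have $s\le L$ and $3\ln B\le L$. The numbers of epochs, buckets per epoch, passes, levels per pass and values of $t$ are each at most $L$. For the analysis, every copy of Policy 1 is run to completion, even beyond its epoch.

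A probability is *negligible* if it is at most $(uvTL)^{O(1)}e^{-\Omega(L)}$, with absolute constants. The exceptional events of negligible probability named below are called *faults*. There are $(uvTL)^{O(1)}$ opportunities for a fault, so for large $c_0$ the probability that any occurs is at most $1/T$.

Imagine that the whole table $Y$ is drawn at the start of each level. By Hoeffding's inequality, except with negligible probability,
$$|Y_{ia}-p_{ia}|\le\eta\quad\text{for all cells}.\tag{A.1}$$
In Lemmas A.1–A.4 we condition on such a table and on the history before the call. Let $N_{az}(r)=|\{i\in A:|Y_{ia}-Y_{iz}|>r\}|$ and
$$D(a,z)=\int_0^{3R}\min\{1,N_{az}(r)/k\}\,dr.$$

LEMMA A.1. *(a) If $|Y_{ia}-Y_{ia'}|\le x$ for all $i\in A$, then $|D(a,z)-D(a',z)|\le x$.*

*(b) If $D(a,z)<3R$, then $N_{az}(3R)<k$.*

*(c) Except with negligible probability, $|\hat D(a,z)-D(a,z)|\le\eta$ for all $a,z\in G$.*

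*Proof.* For (a), we have $N_{a'z}(r+x)\le N_{az}(r)$, and the integrand is at most 1. Hence $D(a',z)\le x+D(a,z)$, and symmetrically. For (b), if $N_{az}(3R)\ge k$, then the integrand equals 1 throughout.

Part (c) is trivial if $\pi=1$. Otherwise $\pi k=L^5$, and $\hat N=\hat N_{az}(r)$ is binomial with parameters $N=N_{az}(r)$ and $\pi$. If $N\le2k$, Bernstein's inequality gives $|\hat N-\pi N|\le L^3/3$ except with negligible probability. If $N>2k$, then $\hat N\ge\pi k$ except with negligible probability. In both cases the two integrands differ by at most $1/(3L^2)$. For each pair $a,z$, at most $u+1$ different sets of rows arise as $r$ varies. Take a union bound and integrate. ∎

LEMMA A.2. *Condition on the first sample and the landmarks, and assume the conclusion of Lemma A.1(c). Let $Z\subseteq G$ be a nonempty set on which every page's CTR varies by at most $\omega$. In one trial, successful or not, the expected number of parts that meet $Z$ is at most*
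$$\exp\big(2s(\omega/R+4/L^2)\big).$$

*Proof.* Fix $a_0\in Z$ and put $x=\omega+4\eta$. By (A.1) and Lemma A.1, $|\hat D(a,z)-\hat D(a_0,z)|\le x$ for all $a\in Z$ and all landmarks $z$.

Fix $z$ and all shifts other than $\theta_z$. There is a threshold $y$ such that, apart from ties, $z(a_0)=z$ exactly when $\theta_z\ge y$. If $z(a)=z$ for some $a\in Z$, then $\theta_z\ge y-2x$. The exponential law satisfies
$$P(\theta_z\ge y-2x)\le e^{2xs/R}P(\theta_z\ge y).$$
Average over the other shifts and sum over $z$, using $\sum_zP(z(a_0)=z)=1$. ∎

LEMMA A.3. *Except with negligible probability:*

*(a) every batch of the call has at most $\lambda t$ cells in each row, where $\lambda=30L^6(1+v/(\delta U))$;*

*(b) in every successful trial, at most $\delta U|G|/(4v)$ rows contain an error.*

*Proof.* (a) A batch of scans has at most $2t$ cells per row. In a sample, the count in a row is binomial with mean $\mu\le|G|L^5/k=12L^6tv/(\delta U)$. It exceeds $2\mu+L$ with negligible probability.

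(b) In a successful trial every ad is covered and all shifts lie in $[0,R]$. Thus $\hat D(a,z(a))\le2R$, and so $D(a,z(a))<3R$. By Lemma A.1(b), each scan marks fewer than $k$ rows. At most $2Ltk$ rows are therefore marked.

Consider the repetition in which the trial succeeds. If $\pi=1$, all remaining errors are found and their rows are marked. If $\pi<1$, a repetition that starts with more than $tk$ errors in unmarked rows finds more than $tL^5$ of them in expectation, and finds at most $2t$ with negligible probability. Hence at most $2Ltk+tk\le3Ltk=\delta U|G|/(4v)$ rows contain errors. ∎

Given the first sample and the landmarks, the trials are i.i.d. Let $q$ be their success probability.

LEMMA A.4. *Except with negligible probability:*

*(a) if the call accepts, then $q\ge1/4$;*

*(b) the call accepts if $\Delta\ge\varepsilon_0$, the group meets $m\le b$ classes of $\mathcal P_\Delta$, and $t\ge20m\varphi$;*

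*(c) the call accepts if $t\ge|G|$.*

*Proof.* Part (a) is Hoeffding's inequality.

For the rest we use the following fact. Suppose that a population has at most $t$ types and that we draw $2t$ members uniformly, with or without replacement. Then the expected fraction of the population whose type is missed is at most $1/2$. Indeed, a type of frequency $\mu$ contributes at most $\mu(1-\mu)^{2t}\le1/(2t+1)$.

(b) Two ads in one class have $Y$-values within $\Delta/C+2\eta\le R$ on every page. A landmark therefore covers all of its class within $G$. By the fact, each landmark round at least halves the expected number of uncovered ads. So all ads are covered, except with negligible probability.

In a trial, define the type of an ad to be the pair formed by its class and its part. By Lemma A.2 with $\omega=\Delta/C$, the expected number of types is at most
$$m(20Lt)^{80/C}e^{8s/L^2}\le2m(20Lt)^{80/C}\le t/10.$$
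The last inequality holds at $t=20m\varphi$, where $20Lt\le B^2$. It persists for larger $t$ because $80/C<1$. Thus there are more than $t$ types with probability at most $1/10$. Some shift exceeds $R$ with probability at most $2Lte^{-s}=1/10$.

Suppose that neither happens. If $a$ and $a'$ have the same type and $(i,a')$ is an error, then $|Y_{ia}-Y_{i,z(a)}|>3R$. So scanning $a$ marks the rows of all errors of its type. When a repetition finds more than $2t$ errors, the chosen ones are, by symmetry, a uniform subset of all errors in unmarked rows. By the fact, it at least halves their expected number. The audit therefore fails with probability at most $uv2^{1-L}$. Hence $q\ge3/4$, and Hoeffding's inequality gives acceptance.

(c) Repeat this argument with singleton classes. There are always at most $|G|\le t$ types. ∎

By part (c), the policy never stops because of a rejection unless a fault occurs.

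Now fix a pass $\varepsilon$. A page is *sound at level $\Delta$* if, at the start of that level, it has not been retired and no assignment returned so far in this pass has an error in its row.

LEMMA A.5. *Until the first fault, the following hold.*

*(a) If $i$ is sound at level $\Delta$, then all ads in its groups have gap at most $\Delta$, and one has gap zero.*

*(b) At the start of level $\Delta$, at most $\delta U/4$ pages are neither sound nor retired.*

*Define the cost of a sweep as the sum of the gaps of all $U$ defaults and all experimental ads of that sweep. If no fault occurs, then:*

*(c) for every $M$, the first $M$ sweeps of the pass cost at most $10L^2\varepsilon UM$.*

*Proof.* (a) This is clear for $\Delta=1$. Suppose that it holds at level $\Delta$ and that $i$ is sound at level $\Delta/2$. For every ad $a$ in its level-$\Delta$ groups,
$$|p_{ia}-Y_{i,z(a)}|\le4R+\eta\le5R.$$
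With $p_i^*=\max_ap_{ia}$, this gives $|y_i-p_i^*|\le5R$. The part containing an optimal ad has landmark value at least $p_i^*-5R\ge y_i-10R$, so it is kept. Every ad in a kept part has $p_{ia}\ge y_i-15R\ge p_i^*-\Delta/2$.

(b) The groups are disjoint. By Lemma A.3(b), a level with parameter $\delta'$ produces errors in at most $\delta'U/4$ rows. The earlier levels have $\delta'=\delta/2,\delta/4,\dots$, and summing proves the claim.

(c) Let $\Delta_i$ be the last level at which $i$ is sound. Until $i$ retires, the union of its groups only shrinks and is never empty. By (a), its recorded ad has gap at most $\Delta_i$, and its experimental ads at level $\Delta$ have gap at most $\Delta+\Delta_i$.

During level $\Delta$, at most $L\delta U+\delta U/4\le2L\delta U$ pages cease to be sound. Since $\delta\Delta=\varepsilon$,
$$\sum_i\Delta_i\le\varepsilon U+L\cdot2L\varepsilon U\le3L^2\varepsilon U.\tag{A.2}$$
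Applied to the preceding pass, (A.2) shows that the defaults cost at most $6L^2\varepsilon U$ per sweep. This also holds trivially in the first pass. The terms $\Delta_i$ add at most $3L^2\varepsilon U$ per sweep. The terms $\Delta$ add at most $\Delta nQ=\varepsilon U\cdot nQ/(\delta U)$ per batch, which is at most $\varepsilon U$ for each waiting sweep that precedes the batch. ∎

Lemma A.5 does not use (H1) or (H2). The taxonomy is needed only to show that passes end quickly.

LEMMA A.6. *Let $\Delta\ge\varepsilon_0$ be a level of the pass. Fix a page $i$ and a class $Z\in\mathcal P_\Delta$. For $\Delta'\ge\Delta$, let $F(\Delta')$ count the groups of $i$ that meet $Z$ at the start of level $\Delta'$. Set $F(\Delta')=0$ if $i$ is not sound at that level or a fault has already occurred. Then $E\,F(\Delta)=O(\varphi^6)$.*

*Proof.* We have $F(1)\le1$. Condition on the history before level $\Delta'=2^j\Delta$, where $j\ge1$, and let $G$ be a group counted by $F(\Delta')$. By Lemma A.5(a) and (H2), it meets at most $b$ classes of $\mathcal P_{\Delta'}$.

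Call an invocation of Split on $G$ *regular* if (A.1) and the conclusion of Lemma A.1(c) hold, $q\ge1/4$, and $s\le3\ln B$. By Lemma A.4(b), in the absence of faults every call on $G$ has $t\le40b\varphi$, and hence $20Lt\le B^3$. Together with Lemma A.4(a), this shows that $G$ contributes to $F(\Delta'/2)$ only if it is split by a regular call.

Regularity is determined before the trials, and acceptance depends only on which trials succeed. Given this information, the returned assignment has the law of one trial conditioned on success. Let $H\ge1$ count its parts that meet $Z\cap G$. Apply Lemma A.2 with $\omega=\Delta/C$ and $R=2^j\Delta/40$, and put
$$x_j=6\ln B\,\Big(\frac{40}{C2^j}+\frac4{L^2}\Big).$$
Conditioning on an event of probability at least $1/4$ multiplies the expectation of the nonnegative variable $H-1$ by at most 4. So, for a regular accepting call,
$$E\,H\le1+4(e^{x_j}-1)\le e^{4x_j}.$$
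At most one call on $G$ accepts. Summing over $G$ gives $E\,F(\Delta'/2)\le e^{4x_j}E\,F(\Delta')$. Finally,
$$\sum_{j=1}^L4x_j\le\frac{960\ln B}{C}+\frac{96\ln B}{L}\le6\ln\varphi+32.\qquad∎$$

LEMMA A.7. *Let $\varepsilon\ge\varepsilon_0$, and let $M_\varepsilon$ be the number of sweeps in pass $\varepsilon$. Then*
$$E\big[M_\varepsilon\mathbf 1\{\text{no fault}\}\big]=\tilde O\Big(\frac{\varphi^7b(U+v)}{U\varepsilon^2}\Big).$$

*Proof.* Fix a level $\Delta$. Let $m(G)$ count the classes of $\mathcal P_\Delta$ that meet $G$. At the start of the level, define
$$X=40\varphi\sum_{i\text{ sound}}\ \sum_{G\text{ a group of }i}m(G).$$
By Lemma A.5(a), the groups of a sound page meet only the classes allowed by (H2). These are at most $b$ classes, and they are fixed in advance. Lemma A.6 therefore gives
$$E[X\mathbf 1\{\text{no fault}\}]=O(\varphi^7bU).\tag{A.3}$$

Assume that no fault occurs. At the start of step $t$, let $o_i$ count the open groups of an unretired page $i$. If $i$ is sound at this level, Lemma A.4(b) shows that each of its open groups has $t\le40\varphi\,m(G)$. Hence the sum of $t\,o_i$ over such pages is at most $X$.

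Suppose that page $i$ survives the retirements of this step. Then more than $\delta U$ pages, including $i$, had at least $o_i$ open groups. By Lemma A.5(b), more than $\delta U/2$ of them are sound at this level. Therefore
$$t\,o_i\le\frac{2X}{\delta U}$$
for every surviving page, whether or not it is sound.

By Lemma A.3(a), each merged batch of the step has
$$w\le\frac{2\lambda X}{\delta U},\qquad Q\le\lambda X+\frac{\delta U}{4}\,w\le2\lambda X.$$
It therefore takes at most $1+4n\lambda X/(\delta U)$ sweeps. Since $n=\tilde O(\Delta^{-2})$, $\delta\le1$ and $\delta\Delta=\varepsilon$,
$$\frac{n\lambda}{\delta}=\tilde O\Big(\frac{1+v/U}{\varepsilon^2}\Big).$$
A level has at most $4L^3$ batches. Apply (A.3) and sum over the levels. ∎

*Proof of Theorem 3.1.* Put
$$\varepsilon_*=\max\Big\{\varepsilon_0,\ \sqrt{\varphi^7b(u+v)/T}\Big\}.$$

Consider one copy of Policy 1, and condition on its bucket of $U\le\min(u,T)$ pages. At most $1+T/U\le2T/U$ of its sweeps begin within the horizon. We bound their expected cost on the event that no fault occurs.

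By Lemmas A.5(c) and A.7, a pass with $\varepsilon\ge\varepsilon_*$ contributes $\tilde O(\varphi^7b(u+v)/\varepsilon)$. These terms form a geometric series with sum $\tilde O(\varepsilon_*T)$. By Lemma A.5(c), the passes with $\varepsilon<\varepsilon_*$ contribute at most $20L^2\varepsilon_*T$ in total. By (A.2), any sweeps after the last pass contribute $O(L^2)$. The expected cost of the copy is thus $\tilde O(\varepsilon_*T)$.

It remains to convert cost into regret. Fix an epoch after the first, and let $\mu_i=E\,N_i$. By Chernoff bounds, except with negligible probability, every page with $\mu_i<L/2$ has $N_i<L$, and every other page has $\mu_i/2\le N_i\le2\mu_i$.

A page with $N_i<L$ then has $\mu_i<2L$, so it arrives at most $4L$ times in expectation during the epoch. Over all epochs, these pages contribute $O(\min\{T,uL^2\})=\tilde O(\sqrt{uT})$.

Within a bucket, arrival probabilities differ by a factor of at most 8. In a given sweep, the probability that one given page arrives $L$ times before another arrives once is at most $(8/9)^L$. So, except with negligible probability, no page arrives more than $L$ times in any sweep that begins within the horizon. The regret of such a sweep is then at most $L$ times its cost.

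There are at most $L^2$ copies, and faults contribute at most $T\cdot(1/T)=1$. Hence $\mathrm{Reg}_T=\tilde O(\varepsilon_*T)$. Since $C\ge160$,
$$\varphi^{7/2}=(400Lb)^{560/C}\le(400L)^{7/2}\,b^{560/C},$$
which gives the stated bound. ∎
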